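# Maximum Likelihood Estimation of a Unimodal Density Function in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wegman [18] estimated a unimodal density on the line, with unknown mode, by maximizing the likelihood over the densities which are unimodal at every point of some interval of length $\epsilon$. Like Robertson [15], he used the fact that the admissible level sets form a σ-lattice. We show that this idea gives a unimodal maximum likelihood estimate in $\mathbb R^d$, determine exactly when it is consistent, and find its rate of convergence. Throughout, $d\ge2$.

A density $f$ on $\mathbb R^d$ is *unimodal at* $M$ if $f(M+s(x-M))\ge f(x)$ for all $x$ and all $0<s\le1$. This is star unimodality; see [6] and [12]. It includes every continuous density with convex level sets, and it is preserved by mixing densities with a common mode.

The likelihood is unbounded on this class, and a bound on the height does not help. Under the bound $g\le b$, take any ball of volume $1/b$ and add the segments joining its center to the observations. The uniform density on this set maximizes the likelihood, whatever the data. Wegman's condition excludes such segments.

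**Definition.** Let $B(m,\epsilon)$ be a closed ball. The *drop* $D_m(x)$ is the convex hull of $x$ and $B(m,\epsilon)$. Let $\mathcal L(m,\epsilon)$ be the σ-lattice of Borel sets $A$ such that $D_m(x)\subset A$ whenever $x\in A$. Let $\mathcal U(m,\epsilon)$ be the set of densities $g$ with $[g>t]\in\mathcal L(m,\epsilon)$ for all $t$, and let $\mathcal U(\epsilon)=\bigcup_m\mathcal U(m,\epsilon)$.

A member of $\mathcal U(m,\epsilon)$ is unimodal at every point of $B(m,\epsilon)$, which we call its *modal ball*. Our estimate $\hat f_n$ maximizes the likelihood over $\mathcal U(\epsilon)$. It always exists, and for each center it is found by maximizing a concave function of $n$ variables. There are two main results.

The first is that, with radii $\epsilon_n$, the estimate is strongly $L_1$-consistent for every unimodal density if and only if
$$\epsilon_n\to0\qquad\text{and}\qquad n\epsilon_n^{d-1}\to\infty. \tag{1.1}$$
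The mode is unknown, and no continuity, boundedness, moment or entropy condition is imposed. The corresponding condition for the bandwidth of a kernel estimate has exponent $d$ (Devroye [5]).

The second concerns the densities in $\mathcal U(\epsilon)$ whose $q$th absolute moment about some point is at most one. Let $\epsilon\le1/8$ and $N=n\epsilon^{d-1}\ge2$. For $d\ge3$, the minimax risk in squared Hellinger distance has the order $\delta_q(N)$ shown in Table 1, and $\hat f_n$ attains it. The constants depend only on $d$ and $q$, and knowledge of the mode does not improve the order. For $d=2$ our upper and lower bounds differ by a factor $\log N$.

TABLE 1

| Order of the moment | $\delta_q(N)$ |
|---|---|
| $q>1$ | $N^{-1/d}$ |
| $q=1$ | $(N^{-1}\log N)^{1/d}$ |
| $0<q<1$ | $N^{-q/(q+d-1)}$ |

On the line, the unknown mode was treated further by Bickel and Fan [1] and Birgé [2]. In several dimensions the closest work is that of Sager [16], who maximized the likelihood when the level sets belong to a σ-lattice which is a uniformity class, and of Polonik [13], [14], who related such estimates to excess mass and obtained rates. The star-shaped sets are not a uniformity class. Much later work assumes log-concavity (Cule, Samworth and Stewart [4]) or contours of a single shape (Kamiya [8], Xu and Samworth [19]). We know of no earlier unimodal maximum likelihood estimate shown to be consistent over the whole class.

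Several of our tools are borrowed. Kur, Dagan and Rakhlin [10] and Han [7] obtained optimal rates, up to logarithms, for other large classes by passing to level sets and chaining with brackets; Lemma 3.2 follows them. The comparison of $f$ with $(f+g)/2$ is standard [17]. The exponent $1/d$, and lower bounds built from bumps on a boundary, are familiar from the estimation of a single set [9]. The new steps are an entropy bound which depends only on volume and has the correct power of $\epsilon$ (Lemma 3.1), and a bound on what the likelihood can gain from a wrong center (Lemma 4.2).

We write $\lambda$ for Lebesgue measure, and
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda,\qquad K(f,g)=\int f\log(f/g)\,d\lambda .$$
Positive constants $c$ and $C$ depend only on $d$, and in Section 5 also on $q$. The same applies to the symbol $\asymp$. We shall use McDiarmid's inequality [11]: if changing one of $n$ independent variables changes $W$ by at most $b$, then $\Pr(|W-EW|\ge y)\le2\exp(-2y^2/nb^2)$.

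**2. The estimate.** Let $X_1,\dots,X_n$ be a sample from a distribution $P$ with density $f$, and let $P_n$ be the empirical measure. We write $P\phi$ for $\int\phi\,dP$.

A drop contains the modal ball and a cone of base radius $\epsilon$ and height $|x-m|$. It lies within $\epsilon$ of the segment $[m,x]$. Hence
$$\lambda(D_m(x))\asymp\epsilon^{d-1}(\epsilon+|x-m|). \tag{2.1}$$
A density $g$ belongs to $\mathcal U(m,\epsilon)$ exactly when $g\ge g(x)$ on $D_m(x)$ for every $x$. Thus $\mathcal U(m,\epsilon)$ is convex, and its members satisfy
$$g(x)\le 1/\lambda(D_m(x))\le T,\qquad\text{where }T=1/\lambda(B(0,\epsilon)). \tag{2.2}$$
Every convex Borel set containing $B(m,\epsilon)$ belongs to $\mathcal L(m,\epsilon)$. The lattice grows when the ball is replaced by a ball inside it.

For $a\in(0,\infty)^n$, put
$$g_{m,a}=\max_i a_iI_{D_m(X_i)},\qquad \Phi(m,a)=\frac1n\sum_{i=1}^n\log a_i-\int g_{m,a}\,d\lambda .$$

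**Theorem 2.1.** *The function $\Phi$ is strictly concave in $a$ and attains its maximum in $(m,a)$. At a maximum, $g_{m,a}$ is a density which maximizes the likelihood over $\mathcal U(\epsilon)$. Every maximizer of the likelihood has this form almost everywhere.*

*Proof:* The integral is convex in $a$, which gives strict concavity. With $v_i=\lambda(D_m(X_i))$,
$$\Phi(m,a)\le\frac1n\sum_i\{\log(a_iv_i)-a_iv_i-\log v_i\}.$$
By (2.1) and the continuity of $\Phi$, the sets $[\Phi\ge y]$ are compact. So the maximum is attained. Multiplying $a$ by a scalar shows that $\int g_{m,a}\,d\lambda=1$ there. Then $g_{m,a}\in\mathcal U(m,\epsilon)$ and $P_n\log g_{m,a}\ge\max\Phi+1$.

Conversely, let $g\in\mathcal U(m,\epsilon)$ and $a_i=g(X_i)>0$. Then $g\ge g_{m,a}$, so $P_n\log g\le\Phi(m,a)+1$. Equality requires $g=g_{m,a}$ almost everywhere. ∎

Let $\hat f_n=g_{m_n,a}$ be any measurable choice of maximizer. We need only rough information about its center $m_n$.

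**Lemma 2.1.** *Let $\epsilon\le1$.*

*i. If $P_n(B(0,R))\ge3/4$, then $1+|m_n|\le C(1+R)^4(n/\epsilon)^2$.*

*ii. For every sample, $\log(1+|m_n|)\le C+d\log(1/\epsilon)+(d+2)P_n\log(1+|x|)$.*

*Proof:* Let $e_n\in\mathcal U(0,\epsilon)$ be the average of the uniform densities on the drops $D_0(X_i)$. By (2.1),
$$e_n(X_i)\ge c/\{n\epsilon^{d-1}(\epsilon+|X_i|)\}. \tag{2.3}$$
Together with (2.2) this gives
$$\frac{\hat f_n(X_i)}{e_n(X_i)}\le\frac{Cn}{\epsilon}\cdot\frac{1+|X_i|}{1+|X_i-m_n|}.$$
The last fraction is always at most $1+|m_n|$. It is at most $(1+R)^2/(1+|m_n|)$ when $|X_i|\le R$. Hence
$$0\le P_n\log(\hat f_n/e_n)\le\log(Cn/\epsilon)+2\log(1+R)-\tfrac12\log(1+|m_n|),$$
which is i.

For ii, (2.2) gives $\hat f_n(x)\le C\epsilon^{-d}(1+|x|)/(1+|m_n|)$. Compare the likelihood of $\hat f_n$ with that of the density proportional to $\max(1,|x|)^{-d-1}$, which belongs to $\mathcal U(0,\epsilon)$. ∎

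For $\epsilon\le 1$, a ball of radius $R\ge1$ has an $(\epsilon/2)$-net $\mathcal M$ of at most $(CR/\epsilon)^d$ points. If $m_n$ lies in that ball, then for some $m\in\mathcal M$,
$$B(m,\epsilon/2)\subset B(m_n,\epsilon)\subset B(m,2\epsilon),\qquad\text{so that }\hat f_n\in\mathcal U(m,\epsilon/2). \tag{2.4}$$

**3. Level sets and the empirical measure.** We first divide the space into cells shaped like the drops. Take $m=0$ and $\epsilon=1$; the general case is obtained by translation and dilation.

The complement of $[-1,1]^d$ consists of $2d$ congruent sectors. In one of them, write $x=r(1,z)$ with $r>1$ and $z\in[-1,1]^{d-1}$. For $j\ge0$, a cell of generation $0$ is given by $2^j<r\le2^{j+1}$, with $z$ in a dyadic cube of side $2^{-j}$. The other sectors are treated alike, and $[-1,1]^d$ is one more cell. Each cell has $2^d$ children, obtained by halving the range of each coordinate. Common boundaries are assigned so that the generations are nested partitions.

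A cell of generation $i$ containing $x$ has measure $\asymp2^{-id}(1+|x|)$. Any other point $y$ of that cell can be written
$$y=sx+v,\qquad s>0,\quad |s-1|\le2^{-i},\quad |v|\le C2^{-i}. \tag{3.1}$$
In a sector one takes $s$ to be the ratio of the two values of $r$.

A *bracket* is the family of sets lying between two given sets $A^-\subset A^+$. Its size is $\lambda(A^+\setminus A^-)$.

**Lemma 3.1.** *Consider the cells belonging to $B(m,\epsilon)$.*

*i. A cell $Q$ of generation $0$ containing $x$ has $\lambda(Q)\asymp\epsilon^{d-1}(\epsilon+|x-m|)$, and its $2\epsilon$-neighborhood has measure at most $C\lambda(Q)$. The cells of generation $0$ which meet a set $A\in\mathcal L(m,\epsilon)$ have total measure at most $C\lambda(A)$.*

*ii. For $V>0$ and $0<\eta\le1$, the sets in $\mathcal L(m,\epsilon)$ of measure at most $V$ are covered by at most $\exp\{CV^{1-1/d}(\epsilon\eta)^{1-d}\}$ brackets of size at most $\eta V$.*

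*Proof:* Let $m=0$ and $\epsilon=1$. A cell of generation $0$ lies within distance $C$ of a segment of length $C(1+|x|)$. This gives the assertion about its neighborhood.

Let $A\in\mathcal L(0,1)$ be nonempty with $\lambda(A)\le V$. Its gauge is $\gamma(x)=\inf\{s>0:x\in sA\}$. Since $A$ is a union of convex sets containing the unit ball, $\gamma$ is an infimum of gauges with Lipschitz constant one. So $\gamma$ is positively homogeneous, has Lipschitz constant one, and
$$[\gamma<1]\subset A\subset[\gamma\le1].$$
The set $[\gamma=1]$ meets each ray at most once and is null. Put $a=V^{1/d}$. Homogeneity and comparison with a ball give
$$\lambda[\gamma\le s]=s^d\lambda(A),\qquad \int_{[\gamma\le s]}\frac{dx}{|x|}=s^{d-1}\int_A\frac{dx}{|x|},\qquad\int_A\frac{dx}{|x|}\le Ca^{d-1}. \tag{3.2}$$

By (3.1), $\gamma$ varies by at most $C2^{-i}$ on a cell of generation $i$ which meets $A$. The cells of generation $0$ which meet $A$ therefore lie in $[\gamma\le C]$. By (3.2), their total measure is at most $C\lambda(A)$ and their number is at most $Ca^{d-1}$. This finishes i.

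Call a cell *mixed* if it meets both $A$ and its complement. Mixed cells of generation $i$ lie in $E_i=[\,|\gamma-1|\le C2^{-i}]$. By (3.2), their total measure is at most $C2^{-i}V$, and their number is at most
$$C2^{id}\int_{E_i}\frac{dx}{|x|}\le C2^{i(d-1)}a^{d-1}. \tag{3.3}$$

Label each cell as inside, outside or mixed. The labels of generation $i$ determine a bracket of size at most $C2^{-i}V$ containing $A$. It remains to count the labelings.

The number of families of cells of generation $0$ with total measure at most $CV$ is at most
$$e^{CV/a}\prod_Q(1+e^{-\lambda(Q)/a})\le\exp\Big\{Ca^{d-1}+C\sum_{j\ge0}2^{j(d-1)}e^{-c2^j/a}\Big\}\le\exp(Ca^{d-1}).$$
Deciding which of the cells meeting $A$ are mixed costs a factor of the same form. In later generations only the children of mixed cells need new labels. By (3.3), there are at most $\exp(C2^{i(d-1)}a^{d-1})$ labelings of generation $i$. Take the first $i$ for which the brackets have size at most $\eta V$. ∎

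Let $\mathcal M$ be a nonrandom set of at most $e^\Lambda$ centers, where $\Lambda\ge1$. Let $\mathcal A$ consist of the sets of finite measure in $\bigcup_{m\in\mathcal M}\mathcal L(m,\epsilon/2)$. Given $t>0$ and a function $w$ with $0\le w\le1$ and $wf\le t$, define
$$S_t(u)=\sup\{(P_n-P)(wI_A):A\in\mathcal A,\ t\lambda(A)\le u\},\qquad \sigma(t,u)=\frac{(u/t)^{1-1/d}\epsilon^{1-d}+\Lambda}{nu}.$$
Here $A$ may be replaced by the union of the drops at the observations it contains. So this supremum, and the similar one in Section 5, is measurable. For $0<\sigma\le1$, let
$$\omega(\sigma)=\sigma^{1/d}\quad(d\ge3),\qquad\omega(\sigma)=\sigma^{1/2}\log(e^2/\sigma)\quad(d=2).$$
The function $\omega$ is increasing, and $\omega(\theta\sigma)\le C\theta^{1/(d+1)}\omega(\sigma)$ for $0<\theta\le1$.

**Lemma 3.2.** *If $\sigma=\sigma(t,u)\le1$ and $p\ge1$, then $(ES_t(u)^p)^{1/p}\le C_p\,u\,\omega(\sigma)$, where $C_p$ depends only on $d$ and $p$.*

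*Proof:* Let $\eta_i=2^{-i}$, and let $k\ge0$ be the first index with $\eta_k\le\sigma^{1/d}$. By Lemma 3.1, the sets in question are covered by $\exp(Cnu\sigma\eta_i^{1-d})$ brackets of size at most $\eta_iu/t$. Let $A_i$ be the upper set of a bracket containing $A$, and let $A_{-1}$ be empty. Since $wf\le t$,
$$(P_n-P)(wI_A)\le\eta_ku+\sum_{i=0}^k(P_n-P)\{w(I_{A_i}-I_{A_{i-1}})\}.$$
The $i$th function on the right is bounded by one and has second moment at most $3\eta_iu$. It ranges over at most $\exp(Cnu\sigma\eta_i^{1-d})$ possibilities. By Bernstein's inequality and a union bound, the largest absolute value of the $i$th term has $L_p$ norm at most
$$C_p\,u\{(\sigma\eta_i^{2-d})^{1/2}+\sigma\eta_i^{1-d}\}.$$
Summing over $i\le k$ gives the result. ∎

**4. Convergence of $\hat f_n$.** For a density $g$, put $\ell_g=\log\{(f+g)/2f\}$ on $[f>0]$, and put $w_t=t/(f+t)$. Then $w_tf\le\min(f,t)$, and
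$$\log(g/f)\le2\ell_g,\qquad \ell_g+\log2=\int_0^\infty w_tI_{[g>t]}\,\frac{dt}t. \tag{4.1}$$
Also $\log y\le2(\sqrt y-1)$ and $h^2(f,(f+g)/2)\ge h^2(f,g)/16$. It follows that for $F\subset[f>0]$,
$$P(I_F\ell_g)\le-h^2(f,g)/16+2P(F^c). \tag{4.2}$$

**Lemma 4.1.** *A density which is unimodal at $0$ is in the $L_1$-closure of $\bigcup_{\epsilon>0}\mathcal U(0,\epsilon)$.*

*Proof:* The density is an $L_1$-limit of finite positive combinations of the indicators of its level sets. So it is enough to approximate one star-shaped set of finite measure. Let $\rho$ be its radial function, and approximate $\rho^d$ in $L_1$ of the sphere by a smooth positive function. This produces a set $[\gamma\le1]$, where $\gamma$ is positively homogeneous with some Lipschitz constant $1/\epsilon$. If $\gamma(x)\le1$, $|b|\le\epsilon$ and $0\le s\le1$, then
$$\gamma((1-s)x+sb)\le(1-s)+s=1.$$
So the set belongs to $\mathcal L(0,\epsilon)$. ∎

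This approximation alone is not sufficient, since $K(f,g)$ may be infinite for every $\epsilon$ and every $g\in\mathcal U(\epsilon)$. A small fraction of the observations, lying in the tails or near a singularity, might then decide the position of the center. The next lemma rules this out.

**Lemma 4.2.** *Let $f$ be unimodal at $0$ and let $\epsilon_n>0$. Let $\mathcal M_n$ be nonrandom sets whose sizes grow at most polynomially in $n$. There are random densities $k_n\in\mathcal U(0,\epsilon_n)$ such that, with probability one, for all large $n$,*
$$P_n\{\log^+(g/k_n)\}^2\le C\qquad\text{for all }m\in\mathcal M_n\text{ and all }g\in\mathcal U(m,\epsilon_n/2).$$

*Proof:* Write $\epsilon=\epsilon_n$. We use the representation of Olshen and Savage [12]: a variable $X$ with density $f$ can be written $X=\xi^{1/d}Y$, with $\xi$ uniform on $(0,1)$ and independent of $Y$. To obtain it, take $(X,\tau)$ uniform under the graph of $f$, and let $Y$ be the point where the ray through $X$ leaves $[f>\tau]$. In particular, $\log|X|$ has a density bounded by $d$.

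Let $\Gamma_y$ be the closed $\epsilon$-neighborhood of the segment $[0,y]$. It is convex and contains $B(0,\epsilon)$. So
$$f^*(x)=E\{I_{\Gamma_Y}(x)/\lambda(\Gamma_Y)\}$$
belongs to $\mathcal U(0,\epsilon)$. Given $Y=y$, the probability that $X\in B(x,\epsilon)$ is zero unless $x\in\Gamma_y$. It is always at most $\min(1,2d\epsilon/|y|)\le C\epsilon^d/\lambda(\Gamma_y)$. Therefore
$$f^*(x)\ge c\,\epsilon^{-d}P(B(x,\epsilon)). \tag{4.3}$$
We take $k_n=(f^*+e_n)/2$, with $e_n$ as in (2.3).

Fix $m$. Let $Q=Q(x)$ be the cell of generation $0$, belonging to $B(m,\epsilon/2)$, which contains $x$. At an observation $x$ we have $g/k_n=G_1G_2G_3$, where
$$G_1=\frac{g(x)\lambda(Q)}{P_n(Q)},\qquad G_2=\frac{nP_n(Q)}{1+nP(Q)},\qquad G_3=\frac{1+nP(Q)}{n\lambda(Q)k_n(x)}.$$
Only $G_1$ involves $g$. We bound each $P_n(\log^+G_i)^2$, using $(\log^+y)^2\le C\sqrt y\le C(1+y)$.

For the first factor, apply Lemma 3.1.i to the level sets of $g$. For every sample,
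$$P_nG_1\le\sum_Q\lambda(Q)\sup_Qg\le C\int_0^\infty\lambda[g>t]\,dt=C.$$

For the second factor, the conditional mean of $nP_n(Q(X_1))$ given $X_1$ is $1+(n-1)P(Q(X_1))$. Hence $EP_nG_2\le1$, and $P_n(\log^+G_2)^2$ has mean at most $C$. With $n_Q=nP_n(Q)$, this statistic equals
$$\frac1n\sum_Qn_Q\Big(\log^+\frac{n_Q}{1+nP(Q)}\Big)^2.$$
Moving one observation changes it by at most $Cn^{-1}\log^2n$. By McDiarmid's inequality, it exceeds its mean by one with probability at most $2\exp(-cn/\log^4n)$.

For the third factor, (2.3) shows that $G_3\le CG$ at the observations, where
$$G(x)=\frac{\epsilon+|x|}{\epsilon+|x-m|}+\frac{P(Q(x))}{\lambda(Q(x))f^*(x)}.$$
This function is not random. We claim that $P\sqrt G\le C$.

If the first term exceeds $y\ge2$, then $|x-m|<|x|/y$. This confines $\log|x|$ to an interval of length $C/y$, an event of probability at most $C/y$. So the square root of the first term has bounded mean.

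For the second term, partition the space into cubes $Z$ of diameter $\epsilon$. By (4.3), $f^*\ge cP(Z)/\lambda(Z)$ on $Z$. Summing over the cubes of positive probability, the mean of the second term is at most
$$C\sum_Q\frac{P(Q)}{\lambda(Q)}\sum_{Z}\frac{P(Z\cap Q)}{P(Z)}\lambda(Z)\le C\sum_Q\frac{P(Q)}{\lambda(Q)}\sum_{Z\cap Q\ne\emptyset}\lambda(Z)\le C.$$
The last step uses Lemma 3.1.i. This proves the claim.

It follows that each moment of $(\log^+G(X))^2$ is bounded, uniformly in $m$ and $\epsilon$. By the Marcinkiewicz–Zygmund and Markov inequalities, $P_n(\log^+G)^2$ exceeds its mean by one with probability $O(n^{-j})$ for every $j$, again uniformly. A union bound over $\mathcal M_n$ and the Borel–Cantelli lemma give the result. ∎

**Theorem 4.1.** *Let $f$ be any unimodal density on $\mathbb R^d$, $d\ge2$. If $\epsilon_n\to0$ and $n\epsilon_n^{d-1}\to\infty$, then $\int|\hat f_n-f|\,d\lambda\to0$ with probability one.*

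*Proof:* Take the origin at a point where $f$ is unimodal, and choose $R$ with $P(B(0,R))>3/4$. For large $n$ we have $1/n\le\epsilon_n\le1$. By Lemma 2.1.i there are nonrandom nets $\mathcal M_n$ of polynomial size for which, with probability one, (2.4) eventually holds. Thus Lemma 4.2 applies to $\hat f_n$, and Lemma 3.2 applies with $\Lambda=O(\log n)$.

Fix $0<\eta<1/2$. For any density $g$ we have $P[g<(1-\eta)f]\le\eta^{-1}\int|f-g|\,d\lambda$. So by Lemma 4.1 there are $a>0$, $\epsilon_0>0$ and $g\in\mathcal U(0,\epsilon_0)$ such that
$$F=[f\ge a]\cap[g\ge(1-\eta)f]$$
has $P(F^c)<\eta$.

For large $n$, the density $g_n=(1-\eta)g+\eta k_n$ belongs to $\mathcal U(0,\epsilon_n)$. It is at least $(1-\eta)^2f$ on $F$, and at least $\eta k_n$ everywhere. By (4.1),
$$0\le P_n\log\frac{\hat f_n}{g_n}\le2P_n(I_F\ell_{\hat f_n})-2\log(1-\eta)+P_n\Big\{I_{F^c}\Big(\log^+\frac{\hat f_n}{k_n}+\log\frac1\eta\Big)\Big\}.$$
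By Lemma 4.2 and the Cauchy–Schwarz inequality, the last term is eventually at most $C\sqrt\eta$. Using (4.2), we have eventually
$$h^2(f,\hat f_n)/16\le(P_n-P)(I_F\ell_{\hat f_n})+C\sqrt\eta. \tag{4.4}$$

Now insert the integral in (4.1). The term $(P_n-P)(F)\log2$ tends to zero. On $F$ we have $w_t\le t/a$, so the levels below $t_0=a\eta$ contribute at most $\eta$. Since $t\lambda[\hat f_n>t]\le1$, the remaining levels contribute at most
$$W_n=\int_{t_0}^TS_t(1)\,\frac{dt}t,$$
where $S_t$ is formed with $w=I_Fw_t$.

Here $\log T=O(\log n)$, and
$$\sigma(t,1)=t^{-(1-1/d)}(n\epsilon_n^{d-1})^{-1}+\Lambda/n,$$
which tends to zero uniformly for $t\ge t_0$. Lemma 3.2 gives
$$EW_n\le C\int_{t_0}^T\sigma(t,1)^{1/(d+1)}\,\frac{dt}t\to0.$$
One observation changes $W_n$ by at most $n^{-1}\log(T/t_0)$. By McDiarmid's inequality and the Borel–Cantelli lemma, $W_n\to0$ with probability one.

Hence (4.4) gives $\limsup h^2(f,\hat f_n)\le C\sqrt\eta$. Let $\eta\to0$ along a sequence, and use $\int|f-g|\,d\lambda\le2h(f,g)$. ∎

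**Corollary 4.1.** *If, in addition, $f$ is continuous and attains its maximum only at $M$, then $m_n\to M$ with probability one.*

*Proof:* We have $\hat f_n(m_n+s(x-m_n))\ge\hat f_n(x)$ for $0<s\le1$. Suppose that $|m_n|\to\infty$ and $m_n/|m_n|\to v$ along a subsequence. Take $s=1-1/|m_n|$ and pass to the limit in $L_1$. This gives $f(x+v)\ge f(x)$ for all $x$, which is impossible for a density. So $m_n$ is bounded.

In the same way, a limit point $m'$ satisfies $f(m'+s(x-m'))\ge f(x)$. Letting $s\to0$ shows that $m'=M$. ∎

Neither condition in (1.1) can be weakened.

**Theorem 4.2.** *Let $d\ge2$.*

*i. If $\epsilon_n$ does not tend to zero, there is a unimodal density for which $\hat f_n$ is not $L_1$-consistent in probability.*

*ii. If $\epsilon_n\to0$ and $\liminf n\epsilon_n^{d-1}<\infty$, there is no density for which $\hat f_n$ is $L_1$-consistent in probability.*

*Proof:* If $\epsilon_n\ge\epsilon_0$ along a subsequence, (2.2) keeps $\hat f_n$ away from the uniform density on $B(0,\epsilon_0/2)$. This proves i.

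For ii, pass to a subsequence on which $n\epsilon^{d-1}$ is bounded, where $\epsilon=\epsilon_n$. The positive constants $b_j$ below may depend on $f$ and on this bound. Choose $R$ with $P(B(0,R))>3/4$. By Lemma 2.1.i, (2.4) holds with probability tending to one, for a net $\mathcal M$ of size polynomial in $1/\epsilon$. On that event $\hat f_n$ vanishes outside $\bigcup_iD'_m(X_i)$ for some $m\in\mathcal M$, where $D'_m$ denotes the drop of radius $2\epsilon$.

Let $\nu$ be the probability measure with density proportional to $\min(f,1)I_{B(0,R)}$. The drop $D'_m(x)$ lies within $2\epsilon$ of a line, so $\nu(D'_m(x))\le b_1\epsilon^{d-1}$ for all $m$ and $x$. Let $Y_m$ be the $\nu$-measure of the complement of $\bigcup_iD'_m(X_i)$. By Jensen's inequality and Fubini's theorem, for large $n$,
$$EY_m=\int\{1-\Pr(y\in D'_m(X_1))\}^n\,\nu(dy)\ge(1-b_1\epsilon^{d-1})^n\ge2b_2.$$
One observation changes $Y_m$ by at most $b_1\epsilon^{d-1}$. Hence $\Pr(Y_m<b_2)\le2\exp(-b_3\epsilon^{1-d})$, and the sum of these bounds over $\mathcal M$ tends to zero.

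Thus $\nu[\hat f_n=0]\ge b_2$ with probability tending to one. Since $\nu$ is at most a multiple of $P$, we have $\int|\hat f_n-f|\,d\lambda\ge P[\hat f_n=0]\ge b_4$ on this event. ∎

**5. A theorem on the rate of convergence.** Recall that $N=n\epsilon^{d-1}$ and that $\delta_q(N)$ is given in Table 1. We normalize the scale by a moment; other scales are covered by dilating both the data and $\epsilon$. The upper bound does not require $f$ to be unimodal.

**Theorem 5.1.** *Let $q>0$, $0<\epsilon\le1$ and $N\ge2$. Let $f$ be any density with $\int|x-x_0|^qf\,d\lambda\le1$ for some $x_0$. If $d\ge3$, then*
$$Eh^2(f,\hat f_n)\le16\inf_{g\in\mathcal U(\epsilon)}K(f,g)+C\delta_q(N). \tag{5.1}$$
*If $d=2$, the same holds with $\delta_q(N)\log N$ in place of $\delta_q(N)$.*

*Proof:* Take $x_0=0$. The variable $\log(1+|X_1|)$ has second moment at most $C$. By Chebyshev's inequality and Lemma 2.1.ii, there is an event $\Omega$ of probability at least $1-C/n$ on which (2.4) holds for a nonrandom net with $\Lambda=C\log(e/\epsilon)$.

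Let $g\in\mathcal U(\epsilon)$ have $K(f,g)<\infty$. Write $A_t=[\hat f_n>t]$ and $h=h(f,\hat f_n)$. Since $P_n\log\hat f_n\ge P_n\log g$, (4.1) and (4.2) give
$$\frac{h^2}{16}\le\frac12P_n\log\frac fg+\int_0^T(P_n-P)(w_tI_{A_t})\,\frac{dt}t. \tag{5.2}$$

We use half of the left side to control the volume of $A_t$. Put $\mu(t)=\int\min(f,t)\,d\lambda$. Then $t\lambda[2f>t]\le2\mu(t)$. Also $(y-2z)^+\le2(\sqrt y-\sqrt z)^2$ for $y,z\ge0$. Hence
$$\int_0^\infty\{t\lambda(A_t)-2\mu(t)\}^+\frac{dt}t\le\int(\hat f_n-2f)^+d\lambda\le2h^2.$$
On $\Omega$, (5.2) therefore yields
$$\frac{h^2}{32}\le\frac12P_n\log\frac fg+\int_0^TZ_t\,\frac{dt}t, \tag{5.3}$$
where
$$Z_t=\sup_{A\in\mathcal A}\Big[(P_n-P)(w_tI_A)-\frac1{64}\{t\lambda(A)-2\mu(t)\}^+\Big].$$

Write $\mu=\mu(t)$ and $\sigma=\sigma(t,\mu)$. We claim that
$$EZ_t\le C\mu\,\omega(\min(1,\sigma)). \tag{5.4}$$
Since $0\le Z_t\le P_nw_t$, we always have $EZ_t\le\mu$. So suppose $\sigma\le1$. Grouping the sets by volume, with $w=w_t$, gives
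$$Z_t\le S_t(4\mu)+\sum_{j\ge3}\{S_t(2^j\mu)-2^{j-8}\mu\}^+.$$
We have $\sigma(t,2^j\mu)\le2^{-j/d}\sigma$. Apply Lemma 3.2 with $p=2d(d+1)$, and use $(y-b)^+\le y^p/b^{p-1}$ for $y\ge0$. The $j$th term of the sum has mean at most
$$C2^j\mu\,\omega(2^{-j/d}\sigma)^p\le C2^{-j}\mu\,\omega(\sigma).$$
Lemma 3.2 also bounds $ES_t(4\mu)$, and (5.4) follows.

We next integrate (5.4). Let $d\ge3$, and put $b(t)=\mu(t)\{\mu(t)/t\}^{1/d}$. By the definition of $\sigma$,
$$EZ_t\le C\min\{\mu(t),\,N^{-1/d}b(t)^{1-1/d}\}+C(\Lambda/n)^{1/d}\mu(t)^{1-1/d}. \tag{5.5}$$
For each $r>0$ we have $\mu(t)\le Ctr^d+r^{-q}$. Therefore
$$\mu(t)\le\min\{1,Ct^{q/(q+d)}\},\qquad b(t)\le\min\{t^{-1/d},Ct^{(q-1)/(q+d)}\}.$$
The integral over $(0,T)$ of the second term of (5.5), with respect to $dt/t$, is at most
$$C(\Lambda/n)^{1/d}\log(e/\epsilon)\le CN^{-1/d}\le C\delta_q(N).$$
The first term contributes at most $CN^{-1/d}$ on $t\ge1$. If $q>1$, it contributes at most $CN^{-1/d}$ on $t\le1$ also.

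Let $q\le1$, and put $t_1=N^{-(q+d)/(q+d-1)}$. Below $t_1$ we use
$$\int_0^{t_1}\mu(t)\,\frac{dt}t\le CN^{-q/(q+d-1)}.$$
If $q<1$, the range $(t_1,1)$ contributes at most
$$CN^{-1/d}\,t_1^{(q-1)(1-1/d)/(q+d)}=CN^{-q/(q+d-1)}.$$
If $q=1$, put $v(t)=\lambda[f>t]$. Then $\mu(t)=\int_0^tv$, and $v(t)^{1+1/d}\le C\int_{[f>t]}|x|\,dx$. By Hardy's inequality,
$$\int_0^\infty b(t)\frac{dt}t=\int_0^\infty\Big(\frac{\mu(t)}t\Big)^{1+1/d}dt\le C\int_0^\infty v(t)^{1+1/d}dt\le C.$$
Hölder's inequality now bounds the contribution of $(t_1,1)$ by $CN^{-1/d}(\log N)^{1/d}$. In every case, $\int_0^TEZ_t\,dt/t\le C\delta_q(N)$.

For $d=2$ we have $\sigma\ge1/(N\sqrt t)$. So (5.5) holds with the additional factor $C(1+\log^+t)\log N$. The factor $1+\log^+t$ is absorbed by the decay of $b(t)$ in the first term. In the second term it is absorbed because $\epsilon^{1/2}\log^{5/2}(e/\epsilon)$ is bounded. Only the factor $\log N$ remains.

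Finally, $\Pr(nP_n\log(g/f)>y)\le e^{-y}$, so
$$E\{I_\Omega P_n\log(f/g)\}\le K(f,g)+1/n.$$
Take expectations in (5.3) over $\Omega$, and use $h^2\le2$ on its complement. ∎

**Theorem 5.2.** *Let $d\ge2$, $q>0$, $0<\epsilon\le1/8$ and $N\ge2$. For every estimate $\tilde f_n$ there is an $f\in\mathcal U(0,\epsilon)$, with $\int|x|^qf\,d\lambda\le1$, such that*
$$Eh^2(f,\tilde f_n)\ge c\,\delta_q(N).$$

*Proof:* Let $r\ge1/4$, and let $\eta>0$ be less than a small constant. For a unit vector $u$, call $D_0((1+\eta)ru)\setminus B(0,r)$ a *bump*.

A point $(1-s)(1+\eta)ru+sb$ of the drop, with $|b|\le\epsilon\le r/2$, lies outside $B(0,r)$ only if $s<2\eta$. So the bump lies within $2\eta\epsilon$ of the ray through $u$, and has length at most $C\eta r$. It contains a cone of height $\eta r$ and base radius $\eta\epsilon/2$. Its measure is therefore $\asymp\eta r(\eta\epsilon)^{d-1}$, and there are $2J$ disjoint congruent bumps with $J\asymp(r/\eta\epsilon)^{d-1}$.

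Arrange these in pairs, and attach one bump from each pair to $B(0,r)$. The resulting set belongs to $\mathcal L(0,\epsilon)$ and lies in $B(0,2r)$. Its measure does not depend on the choices.

Carry out this construction for finitely many of the radii $r_j=2^{j-2}$, $j\ge0$. Give the uniform density on the $j$th set the weight $p_j$, and give the remaining weight to the uniform density on $B(0,1/4)$. We shall choose nonincreasing weights with
$$\sum_jp_jr_j^q\le c_0,\qquad r_j^{d-1}\le CNp_j. \tag{5.6}$$
If $c_0$ is small, each such mixture belongs to $\mathcal U(0,\epsilon)$ and has $q$th moment at most one. Take
$$\eta_j=c_1\{r_j^{d-1}/(Np_j)\}^{1/d},$$
which is admissible when $c_1$ is small.

On the bumps at radius $r_j$, the other components add a constant which is at most $Cp_jr_j^{-d}$ and does not depend on any choice. Reversing the choice in one pair changes the density only on that pair. The squared Hellinger distance between the two densities is
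$$\Delta_j\asymp p_j\eta_j^d(\epsilon/r_j)^{d-1}=c_1^d/n.$$
For small $c_1$, the two distributions of the sample are within $1/2$ in total variation.

We now use Assouad's argument. The integrals of $(\tilde f_n^{1/2}-f^{1/2})^2$ over the pair, under the two choices, add to at least $\Delta_j/2$. So when all choices are made by fair coins, this pair contributes at least $\Delta_j/8$ to the average risk. The pairs are disjoint. Hence the average risk is at least
$$\frac18\sum_jJ_j\Delta_j\ge c\sum_jp_j\eta_j\ge cN^{-1/d}\sum_j(p_jr_j)^{1-1/d}. \tag{5.7}$$

For $q>1$, use only $r_0$, with $p_0=c_0$. For $q<1$, use one radius $r\asymp N^{1/(q+d-1)}$, with weight $c_0r^{-q}$. For $q=1$, use the $k\asymp\log N$ radii not exceeding $N^{1/(2d)}$, with $p_j=c_0/(kr_j)$. In each case (5.6) holds, and (5.7) is at least $c\,\delta_q(N)$. ∎

For $f\in\mathcal U(\epsilon)$ the first term of (5.1) vanishes, so the two theorems match when $d\ge3$. Taking $N=2$ and $n$ large in Theorem 5.2 also shows that no estimate is uniformly consistent over all unimodal densities.

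The radius can be chosen from the data. We use a result of Birgé [3, Section 9]: given densities $g_1,\dots,g_J$ and a sample of size $n$ from any $f$, one can select $\hat\jmath$ so that
$$Eh^2(f,g_{\hat\jmath})\le C\{\min_jh^2(f,g_j)+n^{-1}\log(J+1)\}.$$

**Corollary 5.1.** *There is a unimodal estimate, depending on neither $\epsilon$ nor $q$, whose squared Hellinger risk tends to zero for every unimodal $f$. It satisfies the bounds of Theorem 5.1, with $C$ in place of $16$, for all $f$, $q$ and $\epsilon$ allowed there.*

*Proof:* From half of the sample, compute the estimates with radii $2^{-j}$, $0\le j\le\log_2n$. Select among them with the other half. The cost of selection is at most $Cn^{-1/d}\le C\delta_q(N)$.

The first assertion follows from Theorem 4.1, with radii $\asymp n^{-1/d}$, and bounded convergence. For the second, use the candidate with $\epsilon/2<2^{-j}\le\epsilon$, and note that $\mathcal U(\epsilon)\subset\mathcal U(2^{-j})$. This changes $N$ by a bounded factor. If the new value is below $2$, the assertion follows from $h^2\le2$. ∎

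**6. Summary.** Requiring a density to be unimodal at every point of a small ball gives a well defined maximum likelihood estimate in each dimension $d\ge2$. The estimate is strongly $L_1$-consistent for all star-unimodal densities exactly when $\epsilon_n\to0$ and $n\epsilon_n^{d-1}\to\infty$. If $\epsilon_n\to0$ and the second condition fails, it is consistent for no density.

For $d\ge3$, $\epsilon\le1/8$ and $n\epsilon^{d-1}\ge2$, the estimate is minimax in squared Hellinger distance, up to constants, over the densities in $\mathcal U(\epsilon)$ with $q$th moment at most one. For $d=2$ we have not determined whether the extra logarithm is needed. The maximization is concave for each fixed center, but we make no such claim for the search over centers.
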